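\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\Tall}{T_{\mathrm{all}}}
\newcommand{\Tmax}[2]{T_{\max}^{#1}(#2)}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Retrieving $a$ of $m$ Files from DNA with Linear Codes over Large Fields:
The Exact Optimum for $a=m-1$ and the Order of the Gain for Fixed $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DNA storage system holds $m$ files of $k$ strands each. They are encoded linearly into $mn$ strands, $n>k$, which are read uniformly at random and without noise. Abraham, Gabrys, and Yaakobi asked for the least expected number of reads needed to recover the worst set of $a$ files. For fixed $a<m$ and fixed rate, their upper and lower bounds are a constant factor apart. We prove a new lower bound that holds over every field. Over sufficiently large fields it is attained when $a=m-1$, for all $n$, $k$, and $m$. Over the same fields and for every $a<m$, we determine the largest possible saving relative to decoding all the files with an MDS code, up to a factor that depends only on $m$. This saving has order $n/(n-k)$ for $a=1$. For $a\ge2$ it has order $k\min\{k,n-k\}^{-5/2}e^{-mnE}$, where $E>0$ is an explicit function of $m$, $a$, and $k/n$.
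\end{abstract}

\section{Introduction}\label{sec:intro}

Data stored in DNA is kept as an unordered pool of short strands. A sequencer returns random strands from this pool, and the cost of retrieval grows with the number of reads. The \emph{coverage depth problem}, introduced in~\cite{BSGY}, asks how far coding can reduce this number. It is a coupon collector's problem in which the collector may stop as soon as the coupons in hand determine the requested data.

Abraham, Gabrys, and Yaakobi~\cite{AGY} posed the problem for files. In their model, $m$ files of $k$ strands each are encoded by a linear code into $mn$ strands, the reads are uniform and noiseless, and a user requests $a$ files. They write $T(n,k;m,a)$ for the expected number of reads for the worst request under the best code. An MDS code recovers all the files after
\[
\Tall\triangleq mn\,(H_{mn}-H_{mn-mk})
\]
expected reads, where $H_i$ is the $i$-th harmonic number. The question is how much can be saved when only $a<m$ files are wanted. The lower bounds of~\cite{AGY} leave room for a saving proportional to $k$.

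We determine the order of this saving for every fixed $m$. For all $1\le k<n$ and $1\le a<m$, over any field with more than $\binom{mn-1}{mk-1}$ elements, we prove that
\begin{equation}\label{eq:main}
\Tall-T(n,k;m,a)\asymp
\begin{cases}
\dfrac{n}{n-k}, & a=1,\\[2ex]
\dfrac{k\,e^{-mnE}}{\min\{k,n-k\}^{5/2}}, & a\ge2.
\end{cases}
\end{equation}
The implied constants depend only on $m$, and the exponent $E=E(m,a,k/n)>0$ is given in~\eqref{eq:E}. Thus, for fixed $m$ and fixed rate, the best linear code saves a bounded number of reads when one file is requested, and an exponentially small fraction of a read when several are. For $a=m-1$, over the same fields, we find the exact value of $T(n,k;m,a)$ and an optimal code at every finite length. This covers the case of two files, on which the schemes of~\cite{AGY} were compared.

Section~\ref{sec:def} describes the model and earlier work. Section~\ref{sec:scheme} analyzes a scheme that assigns some parity strands to each possible request. Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{th:lower}) and the exact solution for $a=m-1$ (Theorem~\ref{th:exact}). Section~\ref{sec:compare} compares this solution with the schemes of~\cite{AGY}. Section~\ref{sec:order} proves~\eqref{eq:main} (Theorem~\ref{th:order}).

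\section{Definitions, Problem Statement, Related Work}\label{sec:def}

\subsection{Definitions}

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Throughout, $1\le k<n$ and $1\le a<m$, and
\[
N=mn,\qquad K=mk,\qquad r=n-k,\qquad \rho=N-K=mr,\qquad R=k/n .
\]
There are $M=\binom ma$ possible requests. A given set of $j$ files contains the fraction
\[
\beta_j\triangleq\binom ja\Big/\binom ma
\]
of them. Note that $\beta_j=0$ for $j<a$, and $0<\beta_j<1$ for $a\le j<m$.

Strands are elements of a field $\F_q$, where $q=4^\ell$ for strands of length $\ell$. An $[N,K]$ code $\cC$ is given by a generator matrix whose $N$ columns span $V=\F_q^K$. Columns are always counted with multiplicity. Each file corresponds to $k$ coordinates of $V$, and for $J\subseteq[m]$ we let $V_J$ be the span of the unit vectors of the files in $J$. Every read reveals one column and its encoded strand, chosen uniformly and independently of the other reads. The files in $F\subseteq[m]$ can be decoded exactly when the span of the columns read contains $V_F$.

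For a subspace $W\subseteq V$, define its set of decoded files and its \emph{excess} by
\[
J(W)\triangleq\{i\in[m]: V_{\{i\}}\subseteq W\},\qquad
e(W)\triangleq\#\{\text{columns in }W\}-\dim W .
\]
At least $K-\dim W$ columns lie outside $W$, so $e(W)\le\rho$. If $W$ is spanned by columns, then $e(W)\ge0$.

\subsection{Problem Statement}

Let $\nu_{(m,F)}(\cC)$ be the number of reads until the files in $F$ can be decoded, and let
\[
\Tmax{\cC}{a}\triangleq\max_{|F|=a}\E[\nu_{(m,F)}(\cC)],\qquad
T_{\mathrm{avg}}^{\cC}(a)\triangleq\frac1M\sum_{|F|=a}\E[\nu_{(m,F)}(\cC)].
\]

\begin{problem}[{\cite[Problem 2]{AGY}}]\label{prob}
Determine $T(n,k;m,a)\triangleq\min_{\cC}\Tmax{\cC}{a}$, where $\cC$ ranges over the linear $[N,K]$ codes over $\F_q$, and find a code that attains the minimum.
\end{problem}

We call $\Tall-T(n,k;m,a)$ the \emph{gain}. We say that the field is \emph{large} if $q>\binom{N-1}{K-1}$. This holds, for example, if $\ell\ge N/2$. Both of our bounds are expressed through the following functions.

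\begin{definition}
For integers $0\le u<t$ and $0\le j<m$, let
\begin{equation}\label{eq:w}
w_j(t,u)\triangleq\frac Nt-\frac{(1-\beta_j)N}{t-u}=\frac{N(\beta_jt-u)}{t(t-u)} .
\end{equation}
For $a\le j<m$ and $0\le u<t\le N-jk$, let
\[
P_j(t,u)\triangleq\binom Nt^{-1}\sum_{i=0}^u\binom{jk+u}{i}\binom{N-jk-u}{t-i}.
\]
This is the probability that a uniformly random $(N-t)$-subset of $[N]$ contains at least $jk$ elements of $[jk+u]$. For $a\le j<m$ and integers $0\le u\le\rho$, let
\[
\Phi_j(u)\triangleq\sum_{t=\rho+1}^{N-jk}w_j(t,u)P_j(t,u),
\qquad
\Gamma_j\triangleq\max_{0\le u<\beta_j(\rho+1)}\Phi_j(u).
\]
\end{definition}

\subsection{Previous Results}

Bar-Lev, Sabary, Gabrys, and Yaakobi~\cite{BSGY} proved that MDS codes are optimal when all the data is requested. The closest work to ours is~\cite{AGY}. It computes the expectation of the \emph{local MDS scheme}, which encodes each file separately, of the \emph{global MDS scheme}, which is one systematic $[N,K]$ MDS code, and of a partial MDS scheme for two files. It also proves that
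\begin{equation}\label{eq:old}
T(n,k;m,1)\ge mnH_{mn}-n\sum_{i=1}^mH_{mn-ki}\ge\frac{k(m+1)}2,
\end{equation}
and extends the argument to $a>1$. For $a<m$, these lower bounds are at least $k/m$ below $\Tall$.

Much of the later work concerns $k=a=1$. Gruica, Bar-Lev, Ravagnani, and Yaakobi~\cite{GBRY} gave counting formulas for the expectation and studied MDS codes with repeated systematic strands. Boruchovsky et al.~\cite{BEGGTY} solved the case of two information strands with unrestricted code length, and Wang and Yaakobi~\cite{WY} gave improved constructions and bounds. As $m\to\infty$, an asymptotic lower bound of $\pi m/4$ is known for symmetric ensembles of bounded column weight, under peeling~\cite{HBY} and under optimal decoding~\cite{BEG}.

Two recent papers treat larger requests. Bar-Lev~\cite{B} studied the trade-off between the retrieval times of two files of arbitrary sizes. Gruica, Petrillo, and Zullo~\cite{GPZ} considered $k=1$ and general $a$, proved lower bounds through order statistics, and evaluated several code families. Further references can be found in~\cite{BEG}. Our results address a fixed number of files of arbitrary size, at every finite length. They are not intended for the regime of~\cite{HBY,BEG}, where $k=1$ and $m$ grows.

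\section{Random Access Expectation of the Request-Parity Scheme}\label{sec:scheme}

\subsection{A Formula for Every Code}

As in~\cite{AGY}, we view the reading process as a Markov chain. Our state is the span of the columns read. It passes through subspaces $W_0\subset W_1\subset\dots\subset W_K=V$ with $\dim W_s=s$.

\begin{lemma}\label{lem:formula}
For every $[N,K]$ code $\cC$,
\[
\Tall-T_{\mathrm{avg}}^{\cC}(a)=\sum_{s=0}^{K-1}\E\Big[w_{|J(W_s)|}\big(N-s,e(W_s)\big)\Big].
\]
\end{lemma}

\begin{proof}
Exactly $N-s-e(W_s)$ columns lie outside $W_s$. Given $W_s$, the number of reads made from this state is therefore geometric with mean $N/(N-s-e(W_s))$. These reads count toward $\nu_{(m,F)}(\cC)$ if and only if $F\not\subseteq J(W_s)$. Hence
\[
T_{\mathrm{avg}}^{\cC}(a)=\sum_{s=0}^{K-1}\E\left[\frac{(1-\beta_{|J(W_s)|})N}{N-s-e(W_s)}\right].
\]
Subtract this from $\Tall=\sum_{s=0}^{K-1}N/(N-s)$.
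\end{proof}

\subsection{The Request-Parity Scheme}

Assume that the field is large, and fix an integer $0\le v\le\rho/M$. Each column of the code $\cP_v$ is assigned a \emph{support} $J\subseteq[m]$ and lies in $V_J$.
\begin{itemize}
\item \textbf{Information columns:} $k$ columns with support $\{i\}$, for each file $i$.
\item \textbf{Request parities:} $v$ columns with support $F$, for each $F\subseteq[m]$ of size $a$.
\item \textbf{Global parities:} $\rho-Mv$ columns with support $[m]$.
\end{itemize}
The entries are chosen generically, as the next claim makes precise. The code is an instance of the generalized pyramid codes of Huang, Chen, and Li~\cite{HCL}, and the claim is the usual matching criterion for such codes (see also~\cite{GHSY}).

\begin{claim}\label{cl:hall}
The entries can be chosen so that a set of columns is independent if and only if each of its subsets $S$ satisfies $|S|\le k|\mathrm{supp}(S)|$, where $\mathrm{supp}(S)$ is the union of the supports of the columns in $S$.
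\end{claim}

\begin{proof}
Put distinct indeterminates in all permitted entries. A set of columns is then independent exactly when it can be matched to distinct rows through permitted entries. By Hall's theorem, this is the stated condition. In particular, the information columns form a basis. The product of all nonzero $K\times K$ minors has degree at most $\binom{N-1}{K-1}<q$ in each indeterminate, so it is nonzero under some substitution from $\F_q$. This substitution preserves all bases, and hence all independent sets. Dependent sets remain dependent.
\end{proof}

After a change of basis inside each file, the information columns are the unit vectors. Thus $\cP_0$ is the global MDS scheme, and for $a=1$ the code $\cP_r$ is the local MDS scheme. For $J\subsetneq[m]$, let $S_J$ be the set of columns whose support is contained in $J$. It spans $V_J$ and has $k|J|+v\binom{|J|}a$ elements.

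\begin{claim}\label{cl:structure}
The code $\cP_v$ has the following properties.
\begin{enumerate}
\item If $W\ne V$ is spanned by columns, then $e(W)=v\binom{|J(W)|}a$.
\item If $a\le|J|<m$, then the span of any $k|J|$ columns of $S_J$ contains $V_{J'}$ for some $J'\subseteq J$ with $|J'|\ge a$.
\item $\Tmax{\cP_v}{a}=T_{\mathrm{avg}}^{\cP_v}(a)$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $S$ be a minimal dependent set of columns and let $J'=\mathrm{supp}(S)$. By Claim~\ref{cl:hall}, $|S|>k|J'|$. Since $S$ has rank $|S|-1$ and lies in $V_{J'}$, it spans $V_{J'}$. Moreover, $S$ contains a parity, so $|J'|\ge a$.

Consequently, every minimal dependent set of columns in $W$ is contained in $S_{J(W)}$. Deleting any other column of $W$ lowers both the number of columns and their rank by one. Hence $e(W)=|S_{J(W)}|-k|J(W)|$, which is 1). The columns in 2) either form a basis of $V_J$ or contain a minimal dependent set, and both cases give the assertion.

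Finally, a permutation of the files induces a permutation of the columns that preserves independence and maps information columns to information columns. All requests therefore have the same expectation.
\end{proof}

\begin{theorem}\label{th:scheme}
Over a large field, for $0\le v\le\rho/M$ and $a\le j<m$,
\begin{equation}\label{eq:scheme}
\Tall-\Tmax{\cP_v}{a}\ge\frac{1-\beta_j}{M\beta_j}\,\Phi_j\!\left(v\tbinom ja\right).
\end{equation}
If $a=m-1$, then $\Tmax{\cP_v}{m-1}=\Tall-m\,\Phi_{m-1}(v)$.
\end{theorem}

\begin{proof}
Consider the term with index $s=N-t$ in Lemma~\ref{lem:formula}. By Claim~\ref{cl:structure}, the random variable in it equals
\[
\frac{N\beta_{|J(W_s)|}\,(t-Mv)}{t\,(t-e(W_s))}.
\]
This is zero if $|J(W_s)|<a$, and at least $N(t-Mv)/(Mt^2)>0$ otherwise.

Fix $J$ of size $j$, put $u=v\binom ja=\beta_jMv$, and let $s\ge jk$. The subspace $W_s$ contains the first $s$ distinct columns read. With probability $P_j(t,u)$, these include at least $jk$ columns of $S_J$, and then $|J(W_s)|\ge a$ by Claim~\ref{cl:structure}. Since $t-u\ge(1-\beta_j)t$, we have
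\[
\frac{N(t-Mv)}{Mt^2}\ge\frac{1-\beta_j}{M\beta_j}\,w_j(t,u).
\]
Summing over $t$ gives~\eqref{eq:scheme}.

Now let $a=m-1$, $|F|=a$, and $s<K$. We claim that $J(W_s)=F$ if and only if the first $s$ distinct columns include at least $ak$ columns of $S_F$. The ``if'' part follows from Claim~\ref{cl:structure}, because $W_s\ne V$.

For the converse, let $s'\le s$ be the first index with $J(W_{s'})=F$. All earlier states have excess zero, so the first $s'$ distinct columns form a basis of $W_{s'}$. This subspace contains $s'+v$ columns, among them the $ak+v$ columns of $S_F$. Hence the basis contains at least $ak$ columns of $S_F$, as claimed.

For $s\ge ak$, each of the $m$ disjoint events $J(W_s)=F$ thus has probability $P_{m-1}(t,v)$, and on each of them the random variable equals $w_{m-1}(t,v)$. Summing over $t$ completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

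By Lemma~\ref{lem:formula}, a code gains from states that decode many files and have small excess. We show that such states are unlikely to be visited.

\begin{theorem}\label{th:lower}
Over every field, every linear $[N,K]$ code $\cC$ satisfies
\[
\Tmax{\cC}{a}\ge T_{\mathrm{avg}}^{\cC}(a)\ge\Tall-\sum_{j=a}^{m-1}\binom mj\Gamma_j .
\]
\end{theorem}

The proof uses three lemmas. Fix a set $J$ of $j$ files, $a\le j<m$, and abbreviate
\[
d=jk,\qquad\beta=\beta_j,\qquad P=P_j,\qquad\phi(t,u)=w_j(t,u)P(t,u).
\]

The main idea is to condition on the progress of a reader who already knows the files in $J$. Discard repeated reads, so that the columns arrive in uniformly random order. Call an arriving column a \emph{pivot} if it is outside the span of $V_J$ and the earlier columns. Let $\mathbf p=(p_1,\dots,p_{K-d})$ be the sequence of pivots, and put
\[
Q_{d+i}\triangleq V_J+\langle p_1,\dots,p_i\rangle,\qquad
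u_t\triangleq e(Q_{N-t})^+\quad(\rho<t\le N-d).
\]
The numbers $u_t$ are functions of $\mathbf p$.

\begin{lemma}\label{lem:quotient}
We have $\rho\ge u_{\rho+1}\ge u_{\rho+2}\ge\dots\ge u_{N-d}\ge0$. For $\rho<t\le N-d$ and $s=N-t$, the event $V_J\subseteq W_s$ implies $e(W_s)=u_t$, and
\[
\Pr[V_J\subseteq W_s\mid\mathbf p]\le P(t,u_t).
\]
\end{lemma}

\begin{proof}
The number of columns in $Q_{d+i}$ other than $p_1,\dots,p_i$ is $x_i\triangleq d+e(Q_{d+i})$. These sets of columns are nested, so $x_i$ is nondecreasing in $i$. This gives the first assertion.

If $V_J\subseteq W_s$, then $W_s=Q_s$, and so $e(W_s)=u_t$. In this case, when the span reaches $W_s$, at least $s$ columns have arrived and exactly $s-d$ of them are pivots. Thus $V_J\subseteq W_s$ implies the event
\[
\mathcal E:\quad\text{at most $s-d$ of the first $s$ columns are pivots.}
\]

Suppose that $i<K-d$ pivots and $y$ non-pivots have arrived. All of them lie in $Q_{d+i}$. The next column is therefore a non-pivot with probability
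\begin{equation}\label{eq:step}
\frac{x_i-y}{N-i-y}.
\end{equation}
Otherwise it is uniform among the $N-i-x_i$ columns outside $Q_{d+i}$, whichever non-pivots have arrived. Hence the joint probability of $\mathbf p$ and of a given path of $(i,y)$ is a product of two factors. One is $\prod_{i<K-d}(N-i-x_i)^{-1}$, which depends only on $\mathbf p$. The other is the probability of the path in the Markov chain that increases $y$ with probability~\eqref{eq:step} and increases $i$ otherwise. Conditionally on $\mathbf p$, the pair $(i,y)$ thus follows this chain.

Compare it with drawing without replacement from an urn of $N$ balls, of which $x=d+u_t$ are marked. Let $y'$ be the number of marked balls among the first $i+y$ draws. It increases with probability $(x-y')/(N-i-y)$. Drive both processes by the same uniform random variables. As long as $i\le s-d$, we have $x_i\le x$, so whenever $y=y'$ an increase of $y$ forces an increase of $y'$. Hence $y\le y'$ is preserved.

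On $\mathcal E$, the condition $i\le s-d$ holds during the first $s$ steps, and after them $y'\ge y\ge d$. The probability that $y'\ge d$ after $s$ draws is $P(t,u_t)$.
\end{proof}

It remains to maximize over the sequences $(u_t)$. For this we need the increments of the partial sums
\[
\Phi^{(\tau)}(u)\triangleq\sum_{t=\tau+1}^{N-d}\phi(t,u),\qquad\text{for which }\Phi^{(\rho)}=\Phi_j .
\]

\begin{lemma}\label{lem:increment}
Let $0\le u<\tau<N-d$, and choose a uniformly random $(N-\tau)$-subset of $[N]$. Let $Y$ be the number of its elements in $[d+u]$, and let $A$ be the probability that it has at least $d+1$ elements in $[d+u+1]$. Then
\begin{align}
\frac{\Phi^{(\tau)}(u+1)-\Phi^{(\tau)}(u)}N
&=\frac{\beta d\,A}{(u+1)(d+u+1)}-\frac{(1-\beta)(N-\tau-d)\,P(\tau,u)}{(\tau-u)(N-d-u)},\label{eq:inc}\\
\frac A{d+u+1}&=\frac{P(\tau,u)}{N-d-u}\;\E\!\left[\frac{N-\tau-Y}{Y+1}\,\middle|\,Y\ge d\right].\label{eq:A}
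\end{align}
\end{lemma}

The proof is a telescoping computation, given in the Appendix.

\begin{lemma}\label{lem:constant}
For all integers $\rho\ge u_{\rho+1}\ge\dots\ge u_{N-d}\ge0$,
\[
\sum_{t=\rho+1}^{N-d}\phi(t,u_t)^+\le\Gamma_j .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a constant sequence is best.} We show that the maximizers of the individual terms move in the direction opposite to the constraint. The terms can then be pooled, as in isotonic regression.

The number $\phi(t,u)$ is positive exactly when $u<\beta t$. For $u+1<\beta t$,
\begin{equation}\label{eq:ratio}
\frac{\phi(t,u+1)}{\phi(t,u)}
=\left(1-\frac{(1-\beta)t}{(\beta t-u)(t-u-1)}\right)\frac{P(t,u+1)}{P(t,u)} .
\end{equation}
The first factor is positive, nonincreasing in $u$, and nondecreasing in $t$. For the second factor, classify the $(N-t)$-subsets of $[N]$ by their $d$-th smallest element $d+i$. This gives
\[
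\binom NtP(t,u)=\sum_{i=0}^uf_t(i),\qquad f_t(i)=\binom{d-1+i}{d-1}\binom{N-d-i}{t-i}.
\]
The ratio
\[
\frac{f_t(i)}{f_t(i+1)}=\frac{i+1}{d+i}\cdot\frac{N-d-i}{t-i}
\]
is nondecreasing in $i$, because $d\ge1$ and $t\le N-d$, and it is decreasing in $t$. Therefore
\[
\frac{P(t,u+1)}{P(t,u)}=1+\left(\sum_{l=0}^u\prod_{i=u-l}^u\frac{f_t(i)}{f_t(i+1)}\right)^{-1}
\]
is also nonincreasing in $u$ and nondecreasing in $t$.

Let $\mu_t$ be the number of integers $u\ge0$ for which $u+1<\beta t$ and~\eqref{eq:ratio} exceeds $1$. Then $\phi(t,\cdot)^+$ increases up to $\mu_t$ and is nonincreasing afterwards, and $\mu_t$ is nondecreasing in $t$.

Put $\bar u=\max_t\min\{u_t,\mu_t\}$, so that $0\le\bar u\le\rho$. For any $t,t'$, we have $u_{t'}\le u_t$ if $t'\ge t$, and $\mu_{t'}\le\mu_t$ if $t'\le t$. Hence $\bar u\le\max\{u_t,\mu_t\}$ for every $t$. So $\bar u$ lies between $u_t$ and $\mu_t$, and $\phi(t,u_t)^+\le\phi(t,\bar u)^+$. The sum in the lemma is thus at most $\Psi(\bar u)$, where
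\[
\Psi(u)\triangleq\sum_{t=\rho+1}^{N-d}\phi(t,u)^+ .
\]

\emph{Step 2: the constant can be taken below $\beta(\rho+1)$.} If $u<\beta(\rho+1)$, then $\Psi(u)=\Phi_j(u)\le\Gamma_j$. It therefore suffices to prove that $\Psi(u+1)\le\Psi(u)$ whenever $\beta(\rho+1)\le u+1\le\rho$.

Write $u+1=\beta(\tau+\theta)$ with an integer $\tau\ge\rho+1$ and $0\le\theta<1$. Then $\phi(t,u+1)>0$ exactly when $t>\tau$. If $\tau\ge N-d$, then $\Psi(u+1)=0$ and we are done. Otherwise,
\[
\Psi(u+1)=\Phi^{(\tau)}(u+1),\qquad\Psi(u)\ge\Phi^{(\tau)}(u)+\phi(\tau,u).
\]
The conditional expectation in~\eqref{eq:A} is at most $(N-\tau-d)/d$. Hence, by~\eqref{eq:inc},
\begin{align*}
\Phi^{(\tau)}(u+1)-\Phi^{(\tau)}(u)
&\le NP(\tau,u)\,\frac{N-\tau-d}{N-d-u}\left(\frac\beta{u+1}-\frac{1-\beta}{\tau-u}\right)\\
&=NP(\tau,u)\,\frac{N-\tau-d}{N-d-u}\cdot\frac{1-\theta}{(\tau+\theta)(\tau-u)}\\
&\le NP(\tau,u)\,\frac{1-\beta\theta}{\tau(\tau-u)}=\phi(\tau,u),
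\end{align*}
where the last equality uses $\beta\tau-u=1-\beta\theta$. Thus $\Psi(u+1)\le\Psi(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Split the sum in Lemma~\ref{lem:formula} according to the value $J$ of $J(W_s)$. The value $[m]$ does not occur, since $s<K$. The values with $|J|<a$ contribute at most zero, since $\beta_{|J|}=0$ and $e(W_s)\ge0$. By Lemma~\ref{lem:quotient} and then Lemma~\ref{lem:constant}, a set $J$ of size $j$ with $a\le j<m$ contributes at most
\[
\E\sum_{t=\rho+1}^{N-d}\mathbf 1\{V_J\subseteq W_{N-t}\}\,w_j(t,u_t)^+
\le\E\sum_{t=\rho+1}^{N-d}\phi(t,u_t)^+\le\Gamma_j .
\]
There are $\binom mj$ such sets.
\end{proof}

For $a=m-1$ the two bounds coincide, which solves Problem~\ref{prob} in this case.

\begin{theorem}\label{th:exact}
Over a large field, for all $m\ge2$ and $1\le k<n$,
\[
T(n,k;m,m-1)=\Tall-\max_{0\le v\le n-k}\;\sum_{t=\rho+1}^{\rho+k}\frac{N(t-mv)}{t(t-v)}\,P_{m-1}(t,v).
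\]
The code $\cP_v$ is optimal if and only if the integer $v$ attains the maximum.
\end{theorem}

\begin{proof}
Here $M=m$ and $\beta_{m-1}=1/m$, so the displayed sum is $m\Phi_{m-1}(v)$. For an integer $v$, both $v<\beta_{m-1}(\rho+1)$ and $v\le\rho/M$ are equivalent to $v\le r$. By Theorem~\ref{th:scheme}, the best code $\cP_v$ thus has expectation $\Tall-m\Gamma_{m-1}$. By Theorem~\ref{th:lower}, no linear code does better.
\end{proof}

\section{Comparisons and Evaluations}\label{sec:compare}

For two files, it was shown in~\cite{AGY} that the local MDS scheme is at least as good in expectation as the global one. Theorem~\ref{th:exact} lets us compare each of them with all linear codes.

\begin{corollary}\label{cor:compare}
Let the field be large and let $a=m-1$.
\begin{enumerate}
\item An optimal value of $v$ is the least $u\in\{0,\dots,r-1\}$ with $\Phi_{m-1}(u+1)\le\Phi_{m-1}(u)$, or $r$ if there is no such $u$.
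\item The global MDS scheme is optimal if and only if $(n,k)=(2,1)$.
\item For $m=2$, the local MDS scheme is optimal if and only if
\begin{equation}\label{eq:criterion}
2r^2\eta\le(n+r+1)(1-\eta),\qquad\text{where }\eta=\binom nk^2\Big/\binom{2n}{2k}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:increment} with $\tau=\rho$, $d=(m-1)k$, and $\beta=1/m$. The increment $\Phi_{m-1}(u+1)-\Phi_{m-1}(u)$ has the sign of
\begin{equation}\label{eq:sign}
\frac{\rho-u}{u+1}\;\E\!\left[\frac{K-Y}{Y+1}\,\middle|\,Y\ge d\right]-1 .
\end{equation}
The probability that $Y=d+i$ is proportional to $\binom K{d+i}\binom\rho{u-i}$, and $\binom\rho{u-i}/\binom\rho{u+1-i}$ decreases in $i$ for $0\le i\le u+1$. Hence the conditional law of $Y$ increases stochastically with $u$. It follows that~\eqref{eq:sign} is strictly decreasing in $u$, which proves 1).

In particular, $v=0$ is optimal exactly when~\eqref{eq:sign} is nonpositive at $u=0$. There the condition $Y\ge d$ forces $Y=d$, so the requirement is $mrk\le(m-1)k+1$. This holds only for $k=r=1$, which proves 2).

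Likewise, $v=r$ is optimal exactly when the increment at $u=r-1$ is nonnegative. For $m=2$ and this $u$, symmetry gives $A=(1-\eta)/2$, and $P(\rho,u)=A+\eta r/n$. By~\eqref{eq:inc}, the requirement is
\[
\frac A{rn}\ge\frac{A+\eta r/n}{(r+1)(n+1)},
\]
which is~\eqref{eq:criterion}.
\end{proof}

\begin{remark}
By Stirling's formula, $\eta\sim\sqrt{n/(\pi kr)}$ as $k,r\to\infty$. Suppose that $r\sim\gamma n^{2/3}$ with $\gamma>0$. For two files and large $n$, the local MDS scheme is then exactly optimal if $\gamma<(\pi/4)^{1/3}$, and it is not optimal if $\gamma>(\pi/4)^{1/3}$. At any fixed rate it is not optimal for large $n$.
\end{remark}

Table~\ref{tab} uses the parameters of the simulation in~\cite{AGY}. The increment~\eqref{eq:inc} is positive at $u=13$ and negative at $u=14$. The optimal code thus has $14$ parities for each file and $2$ global parities. Almost all of the earlier gap was due to the lower bound.

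\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Scheme or bound & Expected number of reads\\
\hline
Global MDS~\cite{AGY} & 58.65\\
Partial MDS with $s=2$~\cite{AGY} & 58.32\\
Local MDS~\cite{AGY} & 58.00\\
Optimum, attained by $\cP_{14}$ (Theorem~\ref{th:exact}) & 57.90\\
Lower bound~\eqref{eq:old} of~\cite{AGY} & 41.00\\
\hline
\end{tabular}
\caption{Values for $n=35$, $k=20$, $m=2$, $a=1$, rounded to two decimals.}
\label{tab}
\end{table}

\section{Random Access Expectation for Any Number of Requested Files}\label{sec:order}

We now show that, for every $a$, the gains in Theorems~\ref{th:scheme} and~\ref{th:lower} agree up to a factor that depends only on $m$. We write $X\lesssim X'$ if $X\le CX'$ for a constant $C>0$ depending only on $m$, and $X\asymp X'$ if $X\lesssim X'\lesssim X$. Let $\ent(x)=-x\ln x-(1-x)\ln(1-x)$, and define
\begin{equation}\label{eq:E}
E_j\triangleq\ent\!\left(R\,\frac jm+(1-R)\beta_j\right)-R\,\ent\!\left(\frac jm\right)-(1-R)\,\ent(\beta_j),
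\qquad E\triangleq\min_{a\le j<m}E_j .
\end{equation}
For $2\le a\le j<m$ we have $\beta_j<j/m$. Hence $E>0$ for $a\ge2$, by the strict concavity of $\ent$.

\begin{theorem}\label{th:order}
Over a large field, for all $1\le k<n$ and $1\le a<m$,
\[
\Tall-T(n,k;m,a)\asymp
\begin{cases}
n/(n-k), & a=1,\\
k\min\{k,n-k\}^{-5/2}\,e^{-mnE}, & a\ge2 .
\end{cases}
\]
The upper estimates on the gain hold over every field.
\end{theorem}

Put $\sigma=\sqrt{K\rho/N}$. Then
\[
1\le\tfrac m2\min\{k,r\}\le\sigma^2\le m\min\{k,r\},\qquad\sigma^2/R=\rho .
\]
Given $j$ with $a\le j<m$, we keep the abbreviations $d,\beta,P,\phi$ of Section~\ref{sec:lower}. For an integer $0\le u<\beta(\rho+1)$, put
\[
\xi\triangleq\beta(\rho+1)-u>0 .
\]
Arrange $[N]$ in uniformly random order, and call the elements of $[d+u]$ \emph{marked}. Let $Y$ be the number of marked elements in the first $K$ places, and let $I=(Y-d+1)^+$.

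\begin{claim}\label{cl:moment}
It holds that $\Phi_j(u)\lesssim(N/\rho^2)\,\E[\xi I+I^2]$.
\end{claim}

\begin{proof}
Let $Z$ be the positive part of $K$ minus the place of the $d$-th marked element. For $t=\rho+i$ with $1\le i\le K-d$, we have $P(t,u)=\Pr[Z\ge i]$, $\beta t-u\le\xi+i$, and $t(t-u)\ge(1-\beta)\rho^2$. Hence
\[
\Phi_j(u)\le\frac N{(1-\beta)\rho^2}\,\E[\xi Z+Z^2].
\]
If $Y<d$, then $Z=0$. Condition on a value $Y\ge d$. The marked places in $[K]$, together with $0$ and $K+1$, have $Y+1$ consecutive differences. These are identically distributed, and $Z+1$ is the sum of the last $I$ of them. Each difference exceeds $l$ with probability at most $(1-Y/K)^l\le(1-1/m)^l$, so its first two moments are at most $m$ and $2m^2$. Therefore $\E[Z\mid Y]\le mI$ and $\E[Z^2\mid Y]\le2m^2I^2$.
\end{proof}

\subsection{A Single File}

\begin{proof}[Proof of Theorem~\ref{th:order} for $a=1$]
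\emph{Upper estimate.} Here $\beta=j/m$ and $d=\beta K$, so $\E Y=R(d+u)=d+R\beta-R\xi$. When $I>0$, we have $I+R\xi=Y-\E Y+1+R\beta$. Therefore
\[
\E[\xi I+I^2]\le\frac1R\,\E\big[(Y-\E Y+1+R\beta)^2\big]\le\frac{\mathrm{Var}(Y)+4}R\le\frac{5\sigma^2}R=5\rho,
\]
since the hypergeometric variance is at most $K\rho/(4(N-1))\le\sigma^2$. Claim~\ref{cl:moment} gives $\Gamma_j\lesssim N/\rho=n/r$ for every $j$. Now apply Theorem~\ref{th:lower}.

\emph{Lower estimate.} We use Theorem~\ref{th:scheme} with $j=1$. Let $0<\varepsilon\le1/\sqrt{2m}$ be a constant, depending only on $m$, to be chosen below. Put
\[
b=\lfloor\varepsilon\sigma/R\rfloor,\qquad v=r-b .
\]
Since $n/k\le2r$, we have $\sigma/R=\sqrt{mrn/k}\le r\sqrt{2m}$, and so $v\ge0$. Also $\lceil\varepsilon\sigma\rceil\le\min\{k,r\}$. We claim that, for a suitable $\varepsilon$,
\begin{equation}\label{eq:anti}
P_1(\rho+i,v)\ge\frac1{2m}\qquad\text{for }1\le i\le\lceil\varepsilon\sigma\rceil .
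\end{equation}

Let $Y_0$ count the elements of $[n]$ in the first $K-1$ places of the random order. Split $[N]$ into $m$ blocks of size $n$. Some block has at least $k$ elements in these places, because $K-1>m(k-1)$. By symmetry, $\Pr[Y_0\ge k]\ge1/m$. If $B_L$ denotes the probability mass function of the binomial distribution with parameters $L$ and $1/m$, then Stirling's formula gives, for every $y$,
\[
\Pr[Y_0=y]=\frac{B_{K-1}(y)\,B_{\rho+1}(n-y)}{B_N(n)}\le\frac C\sigma,
\]
where $C$ depends only on $m$.

Let $Y_1$ count the elements of $[n-b]$ in the first $K-i$ places, so that $P_1(\rho+i,v)=\Pr[Y_1\ge k]$. The difference $Y_0-Y_1$ is nonnegative and has mean at most $bR+i-1\le2\varepsilon\sigma$. By Markov's inequality, it exceeds $z=\lfloor8m\varepsilon\sigma\rfloor$ with probability at most $1/(4m)$. Hence
\[
\Pr[Y_1\ge k]\ge\Pr[Y_0\ge k+z]-\frac1{4m}\ge\frac1m-8m\varepsilon C-\frac1{4m}.
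\]
Choosing $\varepsilon\le1/(32m^2C)$ gives~\eqref{eq:anti}.

All the terms of $\Phi_1(v)$ are positive. For $t=\rho+i$ with $i$ as in~\eqref{eq:anti}, we have $t\le2\rho$ and $t/m-v=b+i/m\ge\varepsilon\sigma/(mR)$. There are at least $\varepsilon\sigma$ such terms, so
\[
\Phi_1(v)\gtrsim\frac N{\rho^2}\cdot\frac{\sigma^2}R=\frac nr.\qedhere
\]
\end{proof}

\subsection{Multiple Files}

\begin{proof}[Proof of Theorem~\ref{th:order} for $a\ge2$]
Fix $j$ with $a\le j<m$, and put
\[
\alpha=\frac jm,\qquad\lambda=\frac{(1-\alpha)\beta}{\alpha(1-\beta)}<1,\qquad
p(u)\triangleq\Pr[Y=d]=\binom Kd\binom\rho u\Big/\binom N{d+u}.
\]
For a given $m$, the numbers $\alpha,\beta,\lambda$ take finitely many values. Let $u_0$ be the largest integer smaller than $\beta(\rho+1)$, and let
\[
\Lambda_j\triangleq\frac{N}{\rho^2R}\,p(u_0).
\]
We show that $\Gamma_j\lesssim\Lambda_j$, and that $\Phi_j(v\binom ja)\gtrsim\Lambda_j$ for some admissible $v$. Both parts use the identity
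\begin{equation}\label{eq:pratio}
\frac{p(z-1)}{p(z)}=\frac z{z+d}\left(1+\frac{K-d}{\rho+1-z}\right),\qquad1\le z\le u_0 .
\end{equation}

\emph{Upper estimate.} Every $0\le u\le u_0$ satisfies $u/(\rho+1-u)\le\beta/(1-\beta)$. Thus, for $i\ge0$ with $\Pr[Y=d+i]>0$,
\[
\frac{\Pr[Y=d+i+1]}{\Pr[Y=d+i]}=\frac{K-d-i}{d+i+1}\cdot\frac{u-i}{\rho-u+i+1}\le\lambda .
\]
It follows that $\E[I]\le\E[I^2]\lesssim p(u)$. In the same way, \eqref{eq:pratio} is at most
\[
\frac{z+\lambda d}{z+d}\le1-(1-\lambda)\alpha R,
\]
because $z+d\le N$. Since $\xi\le u_0-u+1$, Claim~\ref{cl:moment} gives
\[
\Phi_j(u)\lesssim\frac N{\rho^2}\,(u_0-u+2)\,e^{-(1-\lambda)\alpha R(u_0-u)}\,p(u_0)\lesssim\Lambda_j .
\]
Hence $\Gamma_j\lesssim\Lambda_j$.

\emph{Lower estimate.} Put
\[
g=\frac\rho{2K},\qquad v=\left\lfloor\frac{\rho-g}M\right\rfloor,\qquad u=v\binom ja\le u_0 .
\]
Then $\xi=\beta(\rho+1-Mv)$ lies between $\beta(g+1)$ and $\beta(g+M+1)$. As $1/R=1+2g$, we get $\xi\asymp1/R$.

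Every integer $z$ with $u<z\le u_0$ satisfies $z\ge v+1\ge\rho/(2M)$. By~\eqref{eq:pratio} and $\rho+k\ge n$,
\[
\frac{p(z)}{p(z-1)}\le\frac{1+2MK/\rho}{1+k/\rho}\le1+2MmR .
\]
There are $u_0-u<\xi\lesssim1/R$ such integers, so $p(u)\gtrsim p(u_0)$.

Given $Y=d$, the $K$-th place is unmarked with probability $1-\alpha$. Thus $P(\rho+1,u)\ge(1-\alpha)p(u)$. All the terms of $\Phi_j(u)$ are positive, and the first one gives
\[
\Phi_j(u)\ge\frac{N\xi}{(\rho+1)^2}\,(1-\alpha)\,p(u)\gtrsim\Lambda_j .
\]

\emph{Evaluation.} By Theorems~\ref{th:scheme} and~\ref{th:lower}, the gain is $\asymp\max_j\Lambda_j$, and the upper estimate needs no assumption on the field. Stirling's formula gives
\[
\binom Li\asymp L^{-1/2}e^{L\ent(\gamma)}
\]
uniformly for integers $L\ge1$ and $0\le i\le L$ and reals $\gamma\in[2^{-m},1-2^{-m}]$ with $|i-\gamma L|\le1$. Since $|u_0-\beta\rho|\le1$, this applies to the three binomial coefficients in $p(u_0)$, with $\gamma=\alpha$, $\gamma=\beta$, and $\gamma=R\alpha+(1-R)\beta$. We obtain $p(u_0)\asymp\sigma^{-1}e^{-NE_j}$. Finally, $N/(\rho^2R)=K/\sigma^4$, so
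\[
\Lambda_j\asymp K\sigma^{-5}e^{-NE_j}\asymp k\min\{k,r\}^{-5/2}e^{-mnE_j}.
\]
Maximizing over $j$ completes the proof.
\end{proof}

The minimum in~\eqref{eq:E} need not be attained at $j=a$. For $m=4$, $a=2$, and $R=1/2$, we have $E_2\approx0.065$ and $E_3\approx0.034$. The gain for requests of two files is then governed by sets of three files.

The next consequence needs only a field over which a Reed--Solomon code of length $mn$ exists.

\begin{corollary}
Fix $1\le a<m$ and the rate $R=k/n\in(0,1)$, and let $n\to\infty$ with $q\ge mn$. Then
\[
0\le\Tall-T(n,k;m,a)=
\begin{cases}
O(1), & a=1,\\
O(n^{-3/2}e^{-mnE}), & a\ge2 .
\end{cases}
\]
In particular, $T(n,k;m,a)=mn\ln\frac1{1-R}+O(1)$.
\end{corollary}

\begin{proof}
An MDS code gives $T(n,k;m,a)\le\Tall$. The rest follows from the upper estimates in Theorem~\ref{th:order} and from $\Tall=mn\ln\frac1{1-R}+O(1)$.
\end{proof}

\section{Conclusion and Future Work}

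For linear codes over large fields, we determined $T(n,k;m,m-1)$ exactly. For every $a<m$, we determined the gain $\Tall-T(n,k;m,a)$ up to a factor that depends only on $m$. One family of codes gives the matching construction in both results.

Three questions remain. First, we do not obtain the exact value of $T(n,k;m,a)$ for $a\le m-2$. Second, Theorem~\ref{th:lower} treats each set of files separately, so it becomes weak when $m$ is large compared with $k$, and the dependence of the constants on $m$ is not determined here. Third, the construction uses a field whose size may be exponential in $mn$, and we do not know the smallest field over which the optimum of Theorem~\ref{th:exact} is attained.

\appendices
\section{Proof of Lemma~\ref{lem:increment}}

Put $x=d+u$ and $y=N-x$, and arrange $[N]$ in uniformly random order. For $\tau\le t\le N-d$, let $A(t)$ be the probability that the first $N-t$ places contain at least $d+1$ elements of $[x+1]$, and let
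\[
D(t)\triangleq\left(\frac1{t-u}-\frac1y\right)P(t,u)=\frac{N-t-d}{y(t-u)}\,P(t,u).
\]
Then $A(\tau)=A$ and $A(N-d)=D(N-d)=0$. By~\eqref{eq:w},
\begin{equation}\label{eq:split}
\frac{\phi(t,u)}N=\beta\,\frac{P(t,u)}t-(1-\beta)\left(\frac1{t-u}-\frac1t\right)P(t,u).
\end{equation}
Fix $t$ with $\tau<t\le N-d$, and put $s=N-t$ and $\delta=P(t,u+1)-P(t,u)$. We compute the change in each of the two terms of~\eqref{eq:split} when $u$ is replaced by $u+1$.

\emph{The first term.} Let $p'$ be the probability that the first $s$ places contain exactly $d$ elements of $[x+1]$. Given this event, the element $x+1$ is one of them with probability $d/(x+1)$, and place $s+1$ holds an element of $[x+1]$ with probability $(u+1)/t$. Thus $\delta=p'd/(x+1)$ and $A(t-1)-A(t)=p'(u+1)/t$. Hence
\begin{equation}\label{eq:tel1}
\frac\delta t=\frac d{(u+1)(x+1)}\big(A(t-1)-A(t)\big).
\end{equation}

\emph{The second term.} Let $p''$ be the probability that the first $s$ places contain exactly $d-1$ elements of $[x]$. The same reasoning gives
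\[
\delta=p''\,\frac{s-d+1}y,\qquad P(t-1,u)-P(t,u)=p''\,\frac{u+1}t .
\]
Since $y-(t-u-1)=s-d+1$, it follows that
\[
\left(\frac1{t-u-1}-\frac1y\right)\big(P(t-1,u)-P(t,u)\big)
=\frac{(u+1)\,\delta}{t(t-u-1)}
=\left(\frac1{t-u-1}-\frac1t\right)\delta .
\]
Adding $\big(\frac1{t-u-1}-\frac1{t-u}\big)P(t,u)$ to the two outer expressions yields
\begin{equation}\label{eq:tel2}
D(t-1)-D(t)=\left(\frac1{t-u-1}-\frac1t\right)P(t,u+1)-\left(\frac1{t-u}-\frac1t\right)P(t,u).
\end{equation}

Sum~\eqref{eq:tel1} and~\eqref{eq:tel2} over $\tau<t\le N-d$. By~\eqref{eq:split},
\[
\frac{\Phi^{(\tau)}(u+1)-\Phi^{(\tau)}(u)}N=\frac{\beta d\,A(\tau)}{(u+1)(x+1)}-(1-\beta)D(\tau),
\]
which is~\eqref{eq:inc}. Finally, with $L=N-\tau$,
\[
A=\sum_{i\ge d}\frac{\binom{x+1}{i+1}\binom{y-1}{L-i-1}}{\binom NL}
=\frac{x+1}y\sum_{i\ge d}\frac{L-i}{i+1}\cdot\frac{\binom xi\binom y{L-i}}{\binom NL}.
\]
The last fraction is $\Pr[Y=i]$, and $\Pr[Y\ge d]=P(\tau,u)$. This proves~\eqref{eq:A}.\hfill$\square$

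\end{document}
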